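# An Elementary Perspective on Biased Optimal Transport in GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for unpaired image super-resolution (SR) are commonly trained by adding a content loss to the objective of a Generative Adversarial Network (GAN). Gazdieva et al. proved that such objectives are *biased*: if the adversarial term has zero first variation at the target distribution, no minimizer reproduces the target. Their argument rests on two theorems of optimal transport (OT), the convexity of the OT cost and the existence of optimal maps. We give a proof that uses *no theorem of OT*. Any map that reproduces the target is beaten by an explicit map, which extracts one digit from its input and skips the restoration when this digit is zero. The main tools are one-dimensional quantiles and the independence of digits. The proof needs fewer assumptions than the original and extends to all continuous content losses.

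**Keywords** Optimal transport · generative modeling · content loss

## 1 Introduction

In unpaired image super-resolution, one has samples of low-resolution (LR) and high-resolution (HR) images but no correspondence between them. A restoration map is usually fitted by balancing two terms. An adversarial term asks the outputs to follow the HR distribution, and a content term asks each output to stay near its input. Gazdieva et al. [4, §4] showed that the balance is never struck at the HR distribution itself, provided the adversarial term is flat there. They prove this first for a problem over distributions. They then transfer it to maps through the existence theorem for Monge's problem, which is much deeper than the rest of their argument.

**Contributions.** We show that both statements follow from elementary probability.

1. **Distributions.** We obtain the theorem of [4] from one identity, valid for every coupling (§4). We keep the perturbation used in [4], but need neither optimal plans nor the convexity theorem.
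2. **Maps.** We give a formula that turns any unbiased map into a strictly better map (§4). This is the main simplification. It removes both preparatory lemmas of [4] and the existence theorem behind them (§5).
3. **Other losses.** The same formula decides when an unbiased map is optimal for an arbitrary continuous content loss. This addresses a question raised in the remarks of [4, §4].

**Notation.** We write $\mathcal P(\mathcal Y)$ for the Borel probability distributions on $\mathcal Y$, $T_\#$ for the push-forward by a Borel map $T$, and $\|\cdot\|$ for the Euclidean norm. A *coupling* of $\mathbb P$ and $\mathbb Q$ is a pair of random variables $X\sim\mathbb P$, $Y\sim\mathbb Q$ on a common space. For $\epsilon\in[0,1]$ we put $\mathbb Q_\epsilon=(1-\epsilon)\mathbb Q+\epsilon\mathbb P$.

## 2 Unpaired Super-Resolution with a Content Loss

Let $\mathbb P\in\mathcal P(\mathcal X)$ and $\mathbb Q\in\mathcal P(\mathcal Y)$ be the LR and HR distributions. Fix a weight $\lambda>0$, a cost $c:\mathcal X\times\mathcal Y\to\mathbb R_+$, and a discrepancy $\mathcal D:\mathcal P(\mathcal Y)\times\mathcal P(\mathcal Y)\to\mathbb R_+$ with $\mathcal D(\mathbb Q,\mathbb Q)=0$. The regularized GAN minimizes

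$$
\mathcal L(T)=\mathcal D(T_\#\mathbb P,\mathbb Q)+\lambda\mathcal R_c(T),\qquad \mathcal R_c(T)=\int_{\mathcal X}c\big(x,T(x)\big)\,d\mathbb P(x), \tag{1}
$$

over maps $T:\mathcal X\to\mathcal Y$. We call $T$ *unbiased* if $T_\#\mathbb P=\mathbb Q$. We make two assumptions.

**(A) Data and cost.** The set $\mathcal X=\mathcal Y\subset\mathbb R^D$ is compact, with diameter $d$. The distribution $\mathbb P$ is absolutely continuous, $\mathbb P\ne\mathbb Q$, and $c(x,y)=\|x-y\|^p$ with $p\ge1$.

**(V) Vanishing first variation.** For every $\mathbb Q'\in\mathcal P(\mathcal Y)$,

$$
\mathcal D\big(\mathbb Q+\epsilon(\mathbb Q'-\mathbb Q),\,\mathbb Q\big)=o(\epsilon)\qquad\text{as }\epsilon\downarrow0 .
$$

Both are among the hypotheses of [4]. That paper also assumes that $p>1$, that $\mathcal X$ has negligible boundary, and that (1) has a minimizer. We need none of these three conditions.

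## 3 Background on Optimal Transport

Our proofs use only the definitions in this section.

**Primal form.** Kantorovich's OT cost is

$$
\operatorname{Cost}(\mathbb P,\mathbb Q)=\inf\big\{\mathbb E\,c(X,Y):\ (X,Y)\text{ is a coupling of }\mathbb P\text{ and }\mathbb Q\big\}. \tag{2}
$$

Monge's cost restricts the infimum to couplings of the form $(X,T(X))$. The counterpart of (1) for distributions is

$$
\mathcal F(\mathbb Q')=\mathcal D(\mathbb Q',\mathbb Q)+\lambda\operatorname{Cost}(\mathbb P,\mathbb Q'). \tag{3}
$$

**From couplings to maps.** There are two standard ways to replace a coupling by a map. The first, used in [4], is the theorem that an optimal coupling is given by a map when $\mathbb P$ is absolutely continuous and $p>1$; see Gangbo and McCann [3] and [10, Theorem 1.17]. The second approximates couplings by maps when $\mathbb P$ has no atoms; see Ambrosio [1, Theorem 2.1] and Pratelli [8]. A short proof of this approximation, based on the Borel isomorphism theorem, is given by Lacker [7, Proposition 2.7].

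**Randomness from digits.** Our construction is closest in spirit to the second way, and its ingredients are classical. The conditional quantile transform is Rosenblatt's [9]. The independence of digits goes back to Borel [2], and splitting off digits is a textbook method of randomization [5, Chapter 3]. Kimeldorf and Sampson [6] observed that functional dependence can approximate independence.

## 4 Bias in GANs via a Coin Toss

In this section, we state the results and give the constructions. The proofs are in Appendix A.

Take any coupling $(X,Y)$ of $\mathbb P$ and $\mathbb Q$, and toss an independent coin that shows heads with probability $\epsilon$. Put $Y_\epsilon=X$ on heads and $Y_\epsilon=Y$ on tails. That is, occasionally skip the restoration. Since $c(x,x)=0$,

$$
Y_\epsilon\sim\mathbb Q_\epsilon,\qquad \mathbb E\,c(X,Y_\epsilon)=(1-\epsilon)\,\mathbb E\,c(X,Y). \tag{4}
$$

Skipping saves a fraction $\epsilon$ of the content loss, and by (V) it adds only $o(\epsilon)$ to the discrepancy. This gives the theorem of [4].

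**Theorem 4.1 (The target distribution is not a minimizer).** *Under (A) and (V), $\mathcal F(\mathbb Q_\epsilon)<\mathcal F(\mathbb Q)$ for all sufficiently small $\epsilon>0$. In particular, $\mathbb Q$ does not minimize $\mathcal F$.*

A deterministic map cannot toss a coin, but it can find one in its input. If $X$ is uniform on $[0,1]$, delete its $k$-th digit. What remains is uniform, close to $X$, and independent of the deleted digit. Quantiles carry this over to any density.

**Lemma 4.1 (The input contains a coin).** *Let $\mathbb P$ be absolutely continuous on a compact set $\mathcal X\subset\mathbb R^D$ of diameter $d$, and let $X\sim\mathbb P$. For all integers $n\ge2$ and $k\ge1$ there are random variables $X'\in\mathcal X$ and $B\in\{0,\dots,n-1\}$, both Borel functions of $X$, such that*

$$
X'\sim\mathbb P,\qquad B\text{ is uniform and independent of }X',\qquad \mathbb E\|X-X'\|\le d\,n^{1-k}.
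$$

Given a map $T$, take $k=3$ and define a new map $T_n$ by

$$
T_n(X)=\begin{cases}X'&\text{if }B=0,\\ T(X')&\text{if }B\ne0.\end{cases} \tag{5}
$$

This is the construction in (4) with $\epsilon=1/n$, applied to an input that has moved by only $O(\epsilon^2)$ on average. It yields the statement of [4] about maps.

> **Corollary 4.1 (Every minimizing map is biased).** *Under (A) and (V), let $T_\#\mathbb P=\mathbb Q$. Then*
> $$(T_n)_\#\mathbb P=\mathbb Q_{1/n},\qquad \mathcal R_c(T_n)\le\Big(1-\frac1n\Big)\mathcal R_c(T)+\frac{p\,d^p}{n^2}, \tag{6}$$
> *and $\mathcal L(T_n)<\mathcal L(T)$ for all large $n$. Hence no minimizer of (1) is unbiased.*

The rest of this section is not needed for these two results. We first show that the statement for maps does need an argument of its own. For a discontinuous cost it can fail while the statement for distributions holds.

**Example 4.1.** Let $\mathcal X=\mathcal Y=[0,3]$ and $\lambda=1$. Let $\mathbb P$ and $\mathbb Q$ be uniform on $[0,1]$ and $[2,3]$. Put $c(x,x)=0$, $c(x,x+2)=1$, and $c=2$ elsewhere. Let

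$$
\mathcal D(\mathbb Q',\mathbb Q)=\int_2^3\big(1-q'(y)\big)_+^2\,dy,
$$

where $q'$ is the density of the absolutely continuous part of $\mathbb Q'$. Then (V) holds and $\mathbb Q$ does not minimize (3). Nevertheless, the unbiased map $T(x)=x+2$ on $[0,1]$ minimizes (1).

Continuity of the cost is enough to rule this out.

**Proposition 4.1 (Continuous content losses).** *Let $\mathcal X\subset\mathbb R^{D_x}$ and $\mathcal Y\subset\mathbb R^{D_y}$ be compact, $c$ continuous, and $\mathbb P$ absolutely continuous. Assume (V). Then an unbiased map minimizes (1) if and only if it minimizes $\mathcal R_c$ among all maps $\mathcal X\to\mathcal Y$.*

This covers the $\ell^1$ identity loss, perceptual losses, and LR and HR images of different sizes.

**Remarks.** The paper [4] uses one symbol for Monge's and Kantorovich's costs. Theorem 4.1 holds under either reading, and we prove this without using their equality. Theorem 4.1 and Corollary 4.1 use (V) only for $\mathbb Q'=\mathbb P$, but the condition cannot simply be dropped. The Wasserstein-1 distance violates it, since $\mathbb W_1(\mathbb Q_\epsilon,\mathbb Q)=\epsilon\,\mathbb W_1(\mathbb P,\mathbb Q)$. For $\mathcal D=\mathbb W_1$, $p=1$ and $\lambda<1$, Wang et al. [12, Theorem 1] show that the minimizers of (1) are unbiased.

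## 5 Relation to the Earlier Proof

The mixture $\mathbb Q_\epsilon$, and the comparison of a linear gain with an $o(\epsilon)$ loss, are due to [4]. Our proof differs in two ways.

**First**, identity (4) replaces the convexity theorem for the OT cost [11, Theorem 4.8]. It is the usual mixing argument behind that theorem, in the one case that matters here. This saving is modest, since the calculation for distributions in [4] is already short.

**Second**, formula (5) replaces the passage from maps to distributions and back. In [4], one lemma shows that a minimizer of (1) is an OT map. A second lemma shows that (1) and (3) are equivalent, by citing [10, Theorem 1.17]. The proof of that theorem needs the existence of optimal plans, Kantorovich duality, Rademacher's theorem and the strict convexity of the cost. We compare $T$ with $T_n$ directly, so none of this is required.

One could also shorten [4] by using the approximation results of [1,7,8], which apply to any atomless $\mathbb P$. That route still imports a general theorem to produce the competing map. Table 1 compares the three arguments.

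| | **Proof in [4]** | **[4] combined with [7]** | **This paper** |
|---|---|---|---|
| Cost of the mixture | Convexity theorem | Convexity theorem | Identity (4) |
| Reduction of (1) to (3) | Needed | Needed | Not needed |
| Competing map | Solution of Monge's problem | Abstract map on each cell of a partition | Formula (5) |
| Tools behind the map | Optimal plans, duality, Rademacher's theorem | Borel isomorphism, weak convergence | Quantiles, digits |

*Table 1: Ingredients of three proofs of the bias.*

## 6 Conclusion

The bias of regularized GANs has an elementary cause. Skipping the restoration on a small fraction of the inputs lowers the content loss at first order, and a flat discrepancy does not respond at that order. A single digit of the input is enough to choose the fraction. The argument never asks whether any map or coupling is optimal for transport, which is why it also applies to costs for which OT maps need not exist.

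## A Proofs

**Proof of Theorem 4.1.** Put $C=\operatorname{Cost}(\mathbb P,\mathbb Q)\le d^p$. Since $\mathbb P\neq\mathbb Q$, some 1-Lipschitz function $f$ has $a=\int f\,d(\mathbb P-\mathbb Q)>0$. Every coupling satisfies $\mathbb E\|X-Y\|^p\ge(\mathbb E\|X-Y\|)^p\ge a^p$, so $C>0$.

Taking the infimum over couplings in (4) gives $\operatorname{Cost}(\mathbb P,\mathbb Q_\epsilon)\le(1-\epsilon)C$. By (V),

$$
\mathcal F(\mathbb Q_\epsilon)-\mathcal F(\mathbb Q)\le o(\epsilon)-\lambda C\epsilon,
$$

which is negative for small $\epsilon>0$. ∎

**Proof of Lemma 4.1.** Write $X=(X_1,Z)$, where $X_1$ is the first coordinate and $Z$ is empty if $D=1$. Since $\mathbb P$ has a density, the conditional distribution function $F_z$ of $X_1$ given $Z=z$ is continuous for almost every $z$. Let $G_z(u)=\min\{t:F_z(t)\ge u\}$, $0<u<1$, be its quantile function. The function $F$ is jointly Borel by Fubini's theorem. So is $G$, because $G_z(u)\le t$ if and only if $u\le F_z(t)$. By the quantile transform, $U=F_Z(X_1)$ is uniform on $(0,1)$ and independent of $Z$, and $X=(G_Z(U),Z)$ almost surely.

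Let $B$ be the $k$-th digit of $U$ in base $n$, and let $U'$ be $U$ with this digit deleted. Put

$$
X'=\big(G_Z(U'),Z\big).
$$

The digits of $U$ are independent and uniform. Hence $B$ and $U'$ are uniform, and $B,U',Z$ are independent. It follows that $X'\sim\mathbb P$ and that $X'$ is independent of $B$. On the null set where the construction is undefined or $X'\notin\mathcal X$, put $X'=X$ and $B=0$.

Cut $(0,1)$ into $n^{k-1}$ equal intervals $I_j$. The numbers $U$ and $U'$ share their first $k-1$ digits, so almost surely they lie in the same interval. The function $G_z$ is monotone and its range has diameter at most $d$, so its oscillations over these intervals sum to at most $d$. Therefore

$$
\mathbb E\big[\|X-X'\|\,\big|\,Z=z\big]\le n^{1-k}\sum_j\Big(\sup_{I_j}G_z-\inf_{I_j}G_z\Big)\le d\,n^{1-k}.
$$

Averaging over $z$ completes the proof. ∎

**Proof of Corollary 4.1.** Apply (4) to the coupling $(X',T(X'))$, with heads being the event $\{B=0\}$. This gives

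$$
T_n(X)\sim\mathbb Q_{1/n},\qquad \mathbb E\,c\big(X',T_n(X)\big)=\Big(1-\frac1n\Big)\mathcal R_c(T).
$$

On $\mathcal X\times\mathcal X$ the cost is $pd^{p-1}$-Lipschitz in its first argument, and $\mathbb E\|X-X'\|\le d/n^2$. Replacing $X'$ by $X$ in the first argument thus changes the expectation by at most $pd^p/n^2$. This proves (6).

We have $\mathcal R_c(T)>0$, since otherwise $T(X)=X$ almost surely and $\mathbb Q=\mathbb P$. By (6) and (V),

$$
\mathcal L(T_n)-\mathcal L(T)\le-\frac{\lambda\mathcal R_c(T)}{n}+o\Big(\frac1n\Big),
$$

which is negative for large $n$. ∎

## B Proofs of the Complementary Statements

**Theorem 4.1 for Monge's cost.** Let $C_M\ge C>0$ be Monge's cost from $\mathbb P$ to $\mathbb Q$, and define $\mathcal F$ with Monge's cost. Unbiased maps exist: the variable $U$ above is a uniform function of $X$, and every distribution on $\mathbb R^D$ is a Borel image of the uniform one [5, Chapter 3]. Hence $C_M\le d^p$. Taking the infimum over $T$ in (6) gives

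$$
\mathcal F(\mathbb Q_{1/n})-\mathcal F(\mathbb Q)\le-\frac{\lambda C_M}{n}+o\Big(\frac1n\Big).
$$

So the strict inequality of the theorem holds along $\epsilon=1/n$ for large $n$, and $\mathbb Q$ is not a minimizer. ∎

**Proof of Example 4.1.** Since $(1-\epsilon)\mathbb Q+\epsilon\mathbb Q'\ge(1-\epsilon)\mathbb Q$, the discrepancy of this mixture is at most $\epsilon^2$. Thus (V) holds. We have $\operatorname{Cost}(\mathbb P,\mathbb Q)=1$, so (4) gives $\mathcal F(\mathbb Q_\epsilon)\le\epsilon^2+1-\epsilon<1=\mathcal F(\mathbb Q)$ for $0<\epsilon<1$.

For any map $S$, put $a=\mathbb P\{S(x)=x\}$ and $b=\mathbb P\{S(x)\notin\{x,x+2\}\}$. Then $\mathcal R_c(S)=1-a+b$. The set

$$
H=\{x+2:\ x\in[0,1],\ S(x)\ne x+2\}
$$

has length $a+b$, and $S_\#\mathbb P(H)\le b$. Since $(1-q)_+^2\ge1-2q$ for $q\ge0$, integration over $H$ gives $\mathcal D(S_\#\mathbb P,\mathbb Q)\ge a-b$. Hence $\mathcal L(S)\ge1=\mathcal L(T)$. ∎

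**Proof of Proposition 4.1.** An unbiased minimizer of $\mathcal R_c$ minimizes both terms of (1).

Conversely, let $T$ be unbiased and suppose that $g=\mathcal R_c(T)-\mathcal R_c(S)>0$ for some map $S$. By (V), we can fix $n\ge2$ such that $\widetilde{\mathbb Q}=(1-\frac1n)\mathbb Q+\frac1nS_\#\mathbb P$ satisfies $\mathcal D(\widetilde{\mathbb Q},\mathbb Q)<\lambda g/n$. Apply Lemma 4.1 with this $n$ and any $k$. Let $\widetilde T_k(X)$ equal $S(X')$ if $B=0$ and $T(X')$ otherwise. Then

$$
\widetilde T_k(X)\sim\widetilde{\mathbb Q},\qquad \mathbb E\,c\big(X',\widetilde T_k(X)\big)=\mathcal R_c(T)-g/n.
$$

As $k\to\infty$, we have $X'\to X$ in probability. Since $c$ is bounded and uniformly continuous, $\mathcal R_c(\widetilde T_k)\to\mathcal R_c(T)-g/n$. Therefore $\mathcal L(\widetilde T_k)<\mathcal L(T)$ for large $k$. ∎
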